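# Generic Identification of Mediation Effects with Multiple Confounded Mediators and Nonadditive Exposure Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous effects of an exposure on several mediators can identify natural direct and indirect effects under unmeasured mediator-outcome confounding, if these effects are additive in the mean and the outcome is linear in the mediators. We study how far both functional forms can be dropped. We consider a randomized binary exposure and $K$ mediators with $d$ levels each. The mean outcome is the sum of a constant direct effect, an arbitrary function of the mediators and an arbitrary function of the confounders. The mediators respond to exposure independently, through unknown laws that depend on the confounders only through the unexposed mediator values, and each law omits $t$ of these values.

If $d^t\le K(d-1)$, we prove that the effects are unidentified at almost every parameter value, under an overlap condition on the outcome. If $d^t\ge5K(d-1)$, they are identified at almost every parameter value, even when it is not known which values are omitted. For $d\ge5K$ the threshold is therefore exactly $t=2$. If each response is known to depend only on the mediator's own unexposed value, three mediators are necessary and sufficient, in the same sense, for every $d$. Under injectivity and rank conditions, this sufficiency extends to continuous mediators with a linear outcome model and a topologically generic unexposed density.

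## 1 Introduction

Randomizing an exposure identifies its total effect, but does not reveal how much of that effect is transmitted by given intermediate variables. Natural direct and indirect effects make this question precise (Robins and Greenland, 1992; Pearl, 2001). With several mediators, their usual identification assumes that no unmeasured variable affects both a mediator and the outcome (VanderWeele and Vansteelandt, 2014).

One way to avoid this assumption uses heteroscedasticity (Rigobon, 2003; Lewbel, 2012; Tchetgen Tchetgen et al., 2021). Fulcher et al. (2019) brought the idea to mediation analysis. Sun and Ye (2020) added multiply robust estimators and a log-linear model for a binary mediator, and Zou et al. (2026) used heteroscedasticity for causal discovery. Our starting point is the extension to multiple mediators by Wickramarachchi et al. (2022). They assume that the outcome is linear in the mediators, and that the confounders do not modify the mean effect of the exposure on any mediator. These assumptions depend on how the mediators are scored. They are also doubtful for bounded symptom scales, on which a subject who starts at the floor cannot improve.

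A second approach models the dependence among multiple causes or mediators through latent factors (Wang and Blei, 2019; Miao et al., 2023; Shuai et al., 2023; Yuan and Qu, 2024); see D'Amour (2019) for its limitations. It is related to the identification of a latent variable from three conditionally independent measurements (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). We impose no factor model on the unexposed mediators and do not attempt to recover the confounders.

In this paper, we keep one feature of the structural example of Wickramarachchi et al. (2022): each mediator has its own source of response heterogeneity. We take these sources to be independent and leave the form of the responses unspecified. The response of a mediator may depend arbitrarily on the unexposed values of all but $t$ of the mediators. For $K$ mediators with $d$ levels, we show that the number of such exclusions needed for generic identification is
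$$\log_d\{K(d-1)\}+O(1).$$
The upper and lower bounds leave at most one value of $t$ undecided if $d\ge4$, and at most two otherwise. For example, with 100 binary mediators, nine exclusions per mediator suffice and six do not. All mediators may be confounded and may interact arbitrarily in their effects on the outcome. We know of no earlier identification result or lower bound for this model.

Section 2 states the assumptions. Section 3 gives the identification results and Section 4 the lower bound. Section 5 treats continuous mediators, and includes two observationally equivalent models with no mediation and complete mediation respectively. Section 6 describes estimation, and Section 7 discusses limitations.

## 2 Notation and assumptions

We observe independent copies of $O=(Y,A,M)$. The outcome $Y$ is integrable, the exposure $A$ is binary, and $M=(M_1,\dots,M_K)$. Except in Section 5, $M_j$ takes values in $\{1,\dots,d_j\}$ with $d_j\ge2$, so there are $D=\prod_jd_j$ mediator profiles. Measured covariates are suppressed, and the identification statements may be read within their strata. With potential mediators $M(a)$ and potential outcomes $Y(a,m)$, the effects of interest are
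$$NDE=E\{Y(1,M(0))-Y(0,M(0))\},\qquad NIE=E\{Y(1,M(1))-Y(1,M(0))\}.$$

Let $U$ denote unmeasured baseline variables of any dimension, and let $E_j\subseteq\{1,\dots,K\}\setminus\{j\}$ for each $j$. We assume:

- **A1.** $A$ is independent of $U$ and the potential variables jointly, $0<\mathrm{pr}(A=1)<1$, $M=M(A)$ and $Y=Y(A,M)$;
- **A2.** $Y(a,m)\perp\{M(0),M(1)\}\mid U$;
- **A3.** $E\{Y(a,m)\mid U\}=\theta a+f(m)+H(U)$, where $f$ is arbitrary and $H$ is integrable;
- **A4.** $M(0)=G$ is a function of $U$, and $\mathrm{pr}\{M(1)=m\mid U\}=Q(G,m)$, where $Q(g,m)=\prod_jq_j(m_j\mid g)$;
- **A5.** $q_j(\cdot\mid g)$ does not depend on $g_k$ for $k\in E_j$;
- **A6.** $p(g)=\mathrm{pr}(G=g)$ and $q_j(y\mid g)$ are positive for all $g,j,y$.

Assumptions (A1) and (A2) express randomization, consistency and ignorability given $U$. Assumption (A3) is the outcome model of Wickramarachchi et al. (2022) with an arbitrary $f$ in place of their linear term. Together they give
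$$NDE=\theta,\qquad NIE=E(Y\mid A=1)-E(Y\mid A=0)-\theta, \tag{1}$$
so either both effects are identified or neither is.

Assumption (A4) says that the mediators respond independently, and that confounders modify the responses only through the unexposed profile. Mediators whose responses are dependent, perhaps because one affects another, can be merged into one mediator with more levels. Assumption (A5) lists the exclusions. We speak of *own-value responses* when $E_j$ contains every $k\ne j$.

The equations $M_j=\beta_j(\varepsilon_j)A+G_j(U)$ of Wickramarachchi et al. (2022), with independent errors $\varepsilon_j$, describe own-value responses that are random shifts. Their general model requires additivity but not independence, so neither general model contains the other.

Write $b_j=\prod_{k\in E_j}d_k$. The response laws $q=(q_j)$ have
$$N=D\sum_{j=1}^K\frac{d_j-1}{b_j}$$
free parameters. We regard distributions as row vectors, functions as column vectors and $Q$ as a $D\times D$ matrix. An effect is identified at a model if it has the same value in every model of the stated class with the same law of $O$. "Almost every" refers to Lebesgue measure on the free parameters.

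## 3 Identification

### 3.1 A mediation formula

The mediator distributions in the two arms are $p$ and $p_1=pQ$. Define
$$R(m,g)=\frac{p(g)Q(g,m)}{p_1(m)},\qquad h(g)=E\{H(U)\mid G=g\},\qquad y_a(m)=E(Y\mid A=a,M=m).$$
Under (A1)–(A4), $y_0=f+h$ and $y_1=\theta\mathbf 1+f+Rh$. The observed contrast $\Gamma=y_1-y_0$ thus satisfies
$$\Gamma=\theta\mathbf 1+(R-I)h. \tag{2}$$
This is the Poisson equation of a Markov chain (Puterman, 1994). The stochastic matrix $R$ is positive, so it has a unique stationary distribution $\pi$, and the null space of $R-I$ consists of the constants. For every vector $\Gamma$, equation (2) therefore has a solution $(\theta,h)$, unique up to adding a constant to $h$. Multiplying (2) by $\pi$ gives the following.

**Lemma 1.** *Under (A1)–(A6),*
$$NDE=\sum_m\pi(m)\{E(Y\mid A=1,M=m)-E(Y\mid A=0,M=m)\}. \tag{3}$$
*Hence both natural effects are identified whenever $Q$ is.*

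The usual mediation formula has $p$ in place of $\pi$. It remains to decide when the matrix $Q$ is determined by the single pair of distributions $(p,pQ)$.

### 3.2 Responses with exclusions

Write $\dot Q$ for the derivative of $Q$ in a direction $\dot q$ of the $N$-dimensional parameter space. Let $J$ be the linear map $\dot q\mapsto p\dot Q$, and let $T$ be its image. Put
$$s=\sum_j(d_j-1),\qquad b=\min_jb_j,\qquad c=1+\max_j\frac{d_j(d_j-1)}{\lfloor d_j^2/4\rfloor}<5.$$

We first study the boundary point at which exposure changes nothing. We then transfer the result to almost every point, and finally deduce global uniqueness. The last step adapts the tangency method used for tensor decompositions (Chiantini and Ottaviani, 2012).

In the next two proofs, $p$ and $q$ are complex, subject only to (A5) and $\sum_yq_j(y\mid g)=1$. Besides the theorem on dimensions of fibres, we use two standard facts (Harris, 1992). The $k\times l$ matrices of rank $r$ form a set of dimension $r(k+l-r)$. The parameter values at which a polynomial system, homogeneous in its unknowns, has a nonzero solution form an algebraic set.

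Since $j\notin E_j$, the choice $q_j(y\mid g)=1(y=g_j)$ satisfies (A5). At this point $Q=I$, and $\dot Q$ equals
$$L(g,m)=\sum_j\dot q_j(m_j\mid g)\prod_{k\ne j}1(m_k=g_k). \tag{4}$$
These matrices form an $N$-dimensional space. Its coordinates are the off-diagonal entries $\dot q_j(y\mid g)$, $y\ne g_j$, with repetitions under (A5) counted once.

**Lemma 2.** *Every nonzero matrix (4) has rank at least $b$. The matrices (4) of rank at most $\rho$ form an algebraic set of dimension at most $(c-1)s\rho/b$.*

*Proof.* Fix $j$ and $X\subset\{1,\dots,d_j\}$. Consider the submatrix of $L$ whose rows have $g_j\in X$ and whose columns have $m_j\notin X$. An entry vanishes unless $g$ and $m$ agree outside coordinate $j$. The submatrix is therefore block diagonal, with blocks of size $|X|\times(d_j-|X|)$. By (A5), a block depends only on the values $u$ of the coordinates outside $E_j\cup\{j\}$. Each block $B_u$ thus occurs $b_j$ times, and
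$$b_j\sum_u\operatorname{rank}B_u\le\operatorname{rank}L. \tag{5}$$
If $L\ne0$, some choice of $j$ and $X$ gives a nonzero block. This proves the first claim.

Now take an irreducible component of $\{\operatorname{rank}L\le\rho\}$, of dimension $\delta$. Choose $\delta$ coordinates that are algebraically independent on it, and let $\delta_j$ of them belong to $\dot q_j$. Draw $X$ uniformly among subsets of size $\lfloor d_j/2\rfloor$. A given coordinate of $\dot q_j$ appears in the blocks with probability
$$\frac{\lfloor d_j^2/4\rfloor}{d_j(d_j-1)}\ge\frac1{c-1}.$$
For some $X$, the projection of the component onto $(B_u)_u$ therefore has dimension at least $\delta_j/(c-1)$.

By (5), this projection lies in a finite union of sets on which the blocks have fixed ranks $r_u$ with $\sum_ur_u\le\rho/b$. Each such set has dimension $\sum_ur_u(d_j-r_u)\le(d_j-1)\rho/b$. Hence $\delta_j\le(c-1)(d_j-1)\rho/b$, and we sum over $j$. ∎

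**Lemma 3.** *Suppose $b>cs$. For almost every real $(p,q)$, the map $J$ is injective and, for every $g$, the only product distribution in $Q(g,\cdot)+T$ is $Q(g,\cdot)$.*

*Proof.* Let $\mathcal S$ be the $s$-dimensional set of complex tensors $x_1\otimes\dots\otimes x_K$ in which each factor sums to one. Write $e_g$ for the point mass at $g$. Let $\mathcal C_g$ be the Zariski closure of
$$\{\lambda(x-e_g):\lambda\in\mathbb C,\ x\in\mathcal S\}.$$
It is a cone of dimension at most $s+1$. Let $\tau_{g,q}$ be the tensor product over $j$ of the linear maps
$$z\longmapsto z+\Big\{\sum_yz(y)\Big\}\{e_{g_j}-q_j(\cdot\mid g)\}.$$
It depends polynomially on $q$, maps $\mathcal S$ into itself, and sends $Q(g,\cdot)$ to $e_g$.

Call $(p,q)$ *exceptional* if $\tau_{g,q}(p\dot Q)\in\mathcal C_g$ for some $g$ and some $\dot q\ne0$. These equations are homogeneous in $\dot q$, so the exceptional set is algebraic. If $J$ is not injective, the point is exceptional because $0\in\mathcal C_g$. If $x-Q(g,\cdot)=p\dot Q\ne0$ for some $x\in\mathcal S$, applying $\tau_{g,q}$ shows again that it is exceptional.

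It therefore suffices to find one complex point that is not exceptional. Indeed, the real points of a proper algebraic subset are null. The set is invariant under scaling of $p$, so it remains null when $p$ is normalized.

Take $Q=I$, so that $\tau_{g,q}$ is the identity. Fix $g$ and $\rho\ge b$. For a matrix $L$ of rank $\rho$, the set $\{p:pL\in\mathcal C_g\}$ has dimension at most $D-\rho+s+1$. By Lemma 2, the pairs $(p,L)$ with $L$ of the form (4), $\operatorname{rank}L=\rho$ and $pL\in\mathcal C_g$ have dimension at most
$$(c-1)s\rho/b+D-\rho+s+1.$$
Every nonempty fibre over $p$ has dimension at least one, because $L$ can be rescaled. Since $\rho\ge b$, the values of $p$ that occur have dimension at most
$$D-\rho+(c-1)s\rho/b+s\le D-\rho(1-cs/b)<D.$$
There are finitely many choices of $(g,\rho)$, and by Lemma 2 they cover all nonzero $L$. Some $p$ avoids all these sets. ∎

**Theorem 4.** *Suppose (A1)–(A6) hold and $b>cs$. For almost every $(p,q)$, the following is true. Let $Q'$ have the form in (A4)–(A5), for any exclusion sets whose parameter count $N'$ is at most $N$. If $pQ'=pQ$, then $Q'=Q$. Consequently, for all $\theta$, $f$ and $H$, the natural effects are identified within the union of these models.*

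*Proof.* By homogeneity, let $p$ range over all positive vectors. Fix one of the finitely many competing systems of exclusion sets, and allow its response probabilities to be zero. The set of $(p,q)$ admitting a solution $Q'\ne Q$ is semialgebraic. Suppose that it is not null. Then it has an interior point.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is continuously differentiable off a set of lower dimension (van den Dries, 1998, Chapters 6–7). On some open ball there is thus a $C^1$ map $q'(p,q)$ such that
$$pQ(q)=pQ'\{q'(p,q)\},\qquad Q(q)\ne Q'\{q'(p,q)\}. \tag{6}$$

Choose a point of the ball at which Lemma 3 holds. Let $T'$ be the image of $\dot q'\mapsto p\dot Q'$ at the selected $q'$. Differentiating (6) in $q$ gives $T\subseteq T'$. Since $\dim T=N\ge N'\ge\dim T'$, we have $T=T'$.

Differentiating (6) in $p(g)$ now gives $Q(g,\cdot)-Q'(g,\cdot)\in T$. The row $Q'(g,\cdot)$ is a product distribution, so Lemma 3 shows that it equals $Q(g,\cdot)$. This holds for every $g$, contradicting (6). The last assertion follows from Lemma 1. ∎

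The exceptional set involves only the mediator parameters. In particular, the theorem covers the null hypotheses of no direct effect and of no mediator effect on the outcome.

### 3.3 Own-value responses

For own-value responses we can give an explicit solution under a weaker condition. Suppose $K\ge3$ and $d_j=d$ for all $j$. Let $Z_j(a)\in\mathbb R^{d-1}$ be the centred vector of indicators of the first $d-1$ levels of $M_j(a)$. Every function of $G_j$ is affine in $Z_j(0)$, so
$$E\{Z_j(1)\mid G\}=\Lambda_jZ_j(0)$$
for some matrix $\Lambda_j$. This matrix and the two marginal distributions determine $q_j$. It is nonsingular exactly when the transition matrix $q_j$ is.

From the mediator distribution in arm $a$, form
$$C^a_{jk}=E\{Z_j(a)Z_k(a)^{\mathrm T}\},\qquad F_a=C^a_{12}(C^a_{32})^{-1}C^a_{31},\qquad P_a=F_a(F_a^{\mathrm T})^{-1},$$
$$v_a=E\big[Z_1(a)\{Z_2(a)^{\mathrm T}(C^a_{32})^{-1}Z_3(a)\}\big],\qquad W_a=(v_a,P_av_a,\dots,P_a^{d-2}v_a).$$
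Passing from $F_a$ to $P_a$ is the classical way of turning congruence into similarity (Horn and Sergeichuk, 2006). We need a rank condition on the observed law:

- **A7.** $W_0$ and all $C^a_{jk}$, for $j\ne k$ and $a=0,1$, are nonsingular.

**Theorem 5.** *Suppose (A1)–(A7) hold with own-value responses, $K\ge3$ and a common number of levels. Then $Q$ and the natural effects are identified within this model, and*
$$\Lambda_1=W_1W_0^{-1},\qquad \Lambda_k^{\mathrm T}=(\Lambda_1C^0_{1k})^{-1}C^1_{1k}\quad(k\ge2). \tag{7}$$
*Assumption (A7) holds for almost every $p$ and all nonsingular $q_1,\dots,q_K$.*

*Proof.* Consider any own-value responses that reproduce $p_1$. Conditional independence gives $C^1_{jk}=\Lambda_jC^0_{jk}\Lambda_k^{\mathrm T}$, so every $\Lambda_j$ is nonsingular. Substitution gives $F_1=\Lambda_1F_0\Lambda_1^{\mathrm T}$ and $P_1=\Lambda_1P_0\Lambda_1^{-1}$. Also
$$\Lambda_2^{\mathrm T}(C^1_{32})^{-1}\Lambda_3=(C^0_{32})^{-1},$$
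so conditioning on $G$ gives $v_1=\Lambda_1v_0$. Hence $W_1=\Lambda_1W_0$, and (7) follows.

The determinants for arm 0 are rational in $p$, so for the last claim it suffices to find one $p$ at which none vanishes. Keep the marginals uniform. The mixed moments of two or more distinct $Z_j(0)$ are then free coordinates for $p$, and any sufficiently small values are attainable.

Let $F_*$ be block diagonal with blocks $\left(\begin{smallmatrix}0&\lambda\\1&0\end{smallmatrix}\right)$ for $\lambda=2,3,\dots$, followed by a scalar block 1 if $d-1$ is odd. Set $C^0_{12}=\epsilon F_*$ and $C^0_{jk}=\epsilon I$ for all other $j<k$. Then $P_0$ is diagonal with distinct entries. Set $E\{Z_{1i}(0)Z_{21}(0)Z_{31}(0)\}=\epsilon$ for every $i$, and all remaining mixed moments to zero. Then $v_0=\mathbf 1$, and $W_0$ is a nonsingular Vandermonde matrix. ∎

## 4 A lower bound

If $N\ge D$, there are more response parameters than free probabilities in $p_1$. This alone does not rule out identification of the direct effect, because (3) could be constant over the compatible matrices $Q$. The next lemma shows that the weights $\pi$ do vary.

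**Lemma 6.** *Suppose $N\ge D$. For almost every positive $(p,q)$, there is a smooth curve $q_\epsilon$ through $q$, with the same exclusions, along which $pQ_\epsilon=pQ$ and $\dot\pi\ne0$ at $\epsilon=0$.*

*Proof.* Let $r\le D-1<N$ be the largest rank of $J$ over positive $(p,q)$. We claim that the map $J^+:\dot q\mapsto(p\dot Q,\dot\pi)$ has rank greater than $r$ somewhere. Suppose not. Then, wherever $J$ has rank $r$,
$$p\dot Q=0\quad\text{implies}\quad\dot\pi=0. \tag{8}$$
Fix such a point and a direction $\dot q\ne0$ with $p\dot Q=0$. The $q_j$ are marginals of the rows of $Q$, so $\dot Q\ne0$.

Let $S=S_1\otimes\dots\otimes S_K$, where the $S_j$ are positive nonsingular stochastic matrices. Replacing each $q_j(\cdot\mid g)$ by $q_j(\cdot\mid g)S_j$ is an invertible affine change of parameters. It preserves (A4)–(A6) and replaces $Q$ by $QS$. Thus $J$ has rank $r$ at the new point, where $\dot QS$ is a null direction.

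Let $\pi_S$ be the stationary distribution at the new point, and put $w_S(m)=\pi_S(m)/(pQS)(m)$. Stationarity reads
$$\pi_S(g)=p(g)\,(QSw_S)(g).$$
Differentiate in the null direction. By (8), both $\pi_S$ and $w_S$ have zero derivative, so
$$\dot QSw_S=0. \tag{9}$$
By continuity, (9) also holds for singular positive stochastic $S_j$.

Let $z_j$ be arbitrary functions on $\{1,\dots,d_j\}$. Take positive distributions $\sigma_j$ with $\sigma_j(1)=\eta$, and put $a_j(y)=1(y=1)-\eta$. For small $\xi=(\xi_1,\dots,\xi_K)$, the matrices
$$S_j(x,y)=\sigma_j(y)\{1+\xi_jz_j(x)a_j(y)\}$$
are positive and stochastic. For $V\subseteq\{1,\dots,K\}$, let a subscript $V$ on $\xi$, $z$ or $a$ denote the product over $j\in V$. With $\sigma=\bigotimes_j\sigma_j$, equation (9) becomes
$$\sum_V\xi_V\,\gamma_V(\xi)\,\dot Qz_V=0,\qquad \gamma_V(\xi)=\sum_m\sigma(m)a_V(m)w_S(m). \tag{10}$$

At $\xi=0$, every row of $QS$ equals $\sigma$, so $\pi_S=p$ and $\gamma_V(0)=E\{a_V(G)\}$. As $\eta\to0$, this tends to $\mathrm{pr}(G_j=1\text{ for all }j\in V)>0$. Fix $\eta$ so small that every $\gamma_V(0)$ is positive.

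If some $\dot Qz_V$ is nonzero, choose such a $V$ that is minimal under inclusion, and set $\xi_j=0$ for $j\notin V$. For small nonzero values of the remaining $\xi_j$, exactly one term of (10) is nonzero, which is impossible. Hence $\dot Q$ annihilates every product $\prod_jz_j$. These products span all functions, so $\dot Q=0$. This contradiction proves the claim.

The minors of $J$ and $J^+$ are rational in $(p,q)$. Almost everywhere, therefore, $J$ has its maximal rank $r$ and $J^+$ has larger rank. At such a point, the constant rank theorem shows that $\{q':pQ'=pQ\}$ is locally a manifold with tangent space $\ker J$. This space contains a direction with $\dot\pi\ne0$. ∎

To prove nonidentification we must reproduce the whole outcome distribution. We use the following overlap condition.

- **A8.** There are $\kappa>0$ and a nondegenerate distribution $\nu$ with bounded support such that the law of $Y(a,m)$ given $G=g$ is at least $\kappa\nu$, for all $a,m,g$.

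It holds if these laws have positive continuous densities, or are Bernoulli with probabilities in $(0,1)$.

**Theorem 7.** *Suppose $\sum_j(d_j-1)/b_j\ge1$. For almost every $(p,q,h)$, the natural effects are unidentified at every model with these parameters that satisfies (A1)–(A6) and (A8). More precisely, every value in an open interval around $\theta$ is the direct effect in a model satisfying (A1)–(A6), with the same exclusion sets and the same law of $O$.*

*Proof.* The hypothesis says that $N\ge D$. Take the curve in Lemma 6, and keep $y_0$ and $y_1$ fixed. Let $(\theta_\epsilon,h_\epsilon)$ solve (2) with $R_\epsilon$ in place of $R$, subject to $\sum_gh_\epsilon(g)=\sum_gh(g)$. Put $f_\epsilon=y_0-h_\epsilon$. These quantities are smooth in $\epsilon$, and
$$\dot\theta=\dot\pi\Gamma=\dot\pi(R-I)h.$$
The vector $\dot\pi$ is nonzero and sums to zero, so it is not a multiple of $\pi$. Hence $\dot\pi(R-I)\ne0$, and $\dot\theta\ne0$ for all $h$ outside a hyperplane.

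It remains to construct a model with these parameters. Take $U=G$, and draw $M(1)$ from $Q_\epsilon(G,\cdot)$. Let $\mu_{mg}$ be the original law of $Y(1,m)$ given $G=g$. Define its replacement by
$$R_\epsilon(m,g)\,\mu^\epsilon_{mg}(dy)=R(m,g)\,\mu_{mg}(dy)+(\alpha_{mg}+\beta_{mg}y)\,\nu(dy). \tag{11}$$
Choose $\alpha_{mg}$ and $\beta_{mg}$ so that $\mu^\epsilon_{mg}$ has mass one and mean $\theta_\epsilon+f_\epsilon(m)+h_\epsilon(g)$. These two linear equations have a unique solution because $\nu$ is nondegenerate. The solution tends to zero with $\epsilon$, so (A8) makes $\mu^\epsilon_{mg}$ nonnegative for small $\epsilon$.

Both $\sum_gR_\epsilon(m,g)\mu^\epsilon_{mg}$ and $\sum_gR(m,g)\mu_{mg}$ have mass one and mean $y_1(m)$. Summing (11) over $g$ therefore gives $\sum_g\alpha_{mg}=\sum_g\beta_{mg}=0$, and the two mixtures coincide. Thus the law of $Y$ given $A=1$ and $M=m$ is unchanged.

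For $Y(0,m)$, use the same adjustment with $R$ and $R_\epsilon$ replaced by 1, and with target mean $f_\epsilon(m)+h_\epsilon(g)$. Only the case $m=g$ is observed. There the target is still $y_0(m)$, so the law is unchanged. Finally, draw the potential outcomes independently of $M(1)$ given $G$, and randomize $A$ as before. ∎

We can now compare the two bounds. Say that the effects are *generically identified* if they are identified for almost every $(p,q)$, and *generically unidentified* if the conclusion of Theorem 7 holds.

**Corollary 8.** *In model (A1)–(A6), let $d_j=d$ and $|E_j|=t$ for all $j$, and put $c_d=1+d(d-1)/\lfloor d^2/4\rfloor<5$.*

1. *If $d^t\le K(d-1)$, the natural effects are generically unidentified, even when the sets $E_j$ are known.*
2. *If $d^t>c_dK(d-1)$, they are generically identified, even when only $t$ is known.*
3. *If $d\ge5K$, they are generically identified for $t\ge2$ and generically unidentified for $t\le1$.*
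4. *In the own-value model, they are generically identified for $K\ge3$ and generically unidentified for $K\le2$.*

*Proof.* Parts 1 and 2 are Theorems 7 and 4. If $t\le1$, the inequality in part 1 holds, since $t=1$ forces $K\ge2$. If $d\ge5K$, then $d^2>c_dK(d-1)$. This proves part 3. Part 4 follows from Theorem 5 and from part 1 with $t=K-1\le1$. ∎

We have $c_2=3$, $c_3=4$, and $c_d\le d$ for $d\ge4$. Parts 1 and 2 thus leave at most two values of $t$ undecided, and at most one when $d\ge4$.

## 5 Continuous mediators

### 5.1 An example with two mediators

The ambiguity with two mediators can be large, even with normal data and a linear outcome. Let $U=(G_1,G_2)$ be centred normal with variances 2 and covariance 1. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be standard normal, independent of each other and of $(A,U)$. Compare the following models.

| | Model I | Model II |
|---|---|---|
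| $M_1$ | $G_1+A(1+\sqrt7\,\varepsilon_1)$ | $G_1+A(1+G_1+\varepsilon_1)$ |
| $M_2$ | $G_2+A(1+\varepsilon_2)$ | $G_2+A(1-G_2/2+\sqrt{5/2}\,\varepsilon_2)$ |
| $Y$ | $3A-2G_1+7G_2+\varepsilon_3$ | $3M_2-2G_1+4G_2+\sqrt{1+9A}\,\varepsilon_3$ |
| $(NDE,NIE)$ | $(3,0)$ | $(0,3)$ |

The observed variables coincide when $A=0$. When $A=1$, both models make $(M_1,M_2,Y)$ normal with mean $(1,1,3)$ and covariance matrix
$$\begin{pmatrix}9&1&3\\1&3&12\\3&12&79\end{pmatrix}.$$

Model I satisfies the assumptions of Wickramarachchi et al. (2022), including their rank condition. Their estimator of the indirect effect therefore converges to zero under both models, although Model II has own-value responses and complete mediation. The covariance between the two mediators reveals only the product of the slopes of $M_j(1)$ on $M_j(0)$, and this product is 1 in both models.

### 5.2 Three or more mediators

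Let $G$ have a density in the space $\mathcal P$ of densities on $\mathbb R^K$ with finite second moments. This space is complete under the distance $\int|p-p'|(1+\|g\|^2)\,dg$. Replace (A4)–(A6) by the assumption that $M(0)=G$ is a function of $U$ and that, given $U$, the $M_j(1)$ are independent with laws $Q_j(G_j,\cdot)$.

Call $Q_j$ *injective* if $\int\phi(g)Q_j(g,\cdot)\,dg\ne0$ for every nonzero $\phi\in L^1(\mathbb R)$. Adding independent normal noise is an example.

**Theorem 9.** *Let $K\ge3$ and fix injective kernels $Q_1,\dots,Q_K$. For every $p$ in a dense $G_\delta$ subset of $\mathcal P$, they are the only own-value kernels, up to null sets, that carry $p$ to $pQ$.*

*For such $p$, suppose also that (A1)–(A3) hold, that $f$ is known to be linear, and that $M(1)-E\{G\mid M(1)\}$ has a finite nonsingular covariance matrix. Then the natural effects are identified.*

*Proof.* Allow competing kernels to take values in $\bar{\mathbb R}=[-\infty,\infty]$. By compactness of Young measures (Ball, 1989), every sequence of such kernels has a subsequence and a limiting kernel $Q_j'$ with $Q^n_ju\to Q'_ju$ weak-star in $L^\infty$, for all $u\in C(\bar{\mathbb R})$.

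Fix a dyadic interval $\Delta$, a function $u\in C(\bar{\mathbb R})$ and $\epsilon>0$. Let $\mathcal B$ consist of the $p$ for which some own-value $Q'$ satisfies
$$pQ'=pQ,\qquad \max_j\Big|\int_\Delta(Q'_ju-Q_ju)\,dg\Big|\ge\epsilon.$$
Products of uniformly bounded, weak-star convergent functions of separate coordinates converge weak-star. Testing against products of continuous functions shows that both conditions survive passage to a limit. Hence $\mathcal B$ is closed.

Now let $p$ be a histogram on a dyadic grid with $d$ intervals per axis, such that $\Delta$ is a union of these intervals. Require its cell probabilities to satisfy the arm 0 part of (A7). By Theorem 5, such histograms are dense in $\mathcal P$.

Given the cell, the $M_j(1)$ are independent. Their laws are the averages $\nu_{jx}$ of $Q_j$ over the grid intervals $x$. By injectivity, $\nu_{j1},\dots,\nu_{jd}$ are linearly independent. There are thus bounded functions $z_j$, with values in $\mathbb R^{d-1}$, for which $\int z_j\,d\nu_{jx}$ is the indicator vector of level $x$.

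The derivation of (7) applies with $Z_j(1)$ equal to the centred $z_j\{M_j(1)\}$. For any $Q'$ with $pQ'=pQ$, it gives $\int z_j\,d\nu'_{jx}=\int z_j\,d\nu_{jx}$. It also applies after adding a small multiple of $u$ to one component of $z_j$, because the covariance matrices remain nonsingular. Subtraction gives $\int u\,d\nu'_{jx}=\int u\,d\nu_{jx}$ for all $j$ and $x$. Thus $p\notin\mathcal B$, and $\mathcal B$ is nowhere dense.

Let $\Delta$ range over the dyadic intervals, $u$ over a countable dense set and $\epsilon$ over the positive rationals. Baire's theorem proves the first assertion.

The joint law of $G$ and $M(1)$ is now identified. If $f(m)=\vartheta^{\mathrm T}m$, the calculation in Section 3.1 gives, for almost every $m$ in the exposed arm,
$$y_1(m)-E\{y_0(G)\mid M(1)=m\}=\theta+\vartheta^{\mathrm T}\big[m-E\{G\mid M(1)=m\}\big].$$
The covariance condition makes $(\theta,\vartheta)$ unique. ∎

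For a random shift $M(1)=G+B$ with $B\perp G$, the vector in the covariance condition is $E\{B\mid M(1)\}$. Its covariance with $M(1)$ is $\mathrm{var}(B)$, so the condition follows from the rank condition of Wickramarachchi et al. (2022). Thus, with three independent injective shifts and a generic unexposed density, their additive form need not be assumed, because the data determine it within the own-value model.

## 6 A two-step estimation approach

Return to categorical mediators, with known exclusion sets and fixed $D$. As in Wickramarachchi et al. (2022), the first step does not use the outcomes. Estimate $\varphi=(p,q)$ by maximizing the multinomial likelihood of $M$ given $A$ over the closed parameter set, and compute $\hat\pi$.

In the second step, let $\bar Y_{am}$ be the mean outcome among subjects with $A=a$ and $M=m$, and set
$$\hat\theta=\sum_m\hat\pi(m)(\bar Y_{1m}-\bar Y_{0m}).$$
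This is defined with probability tending to one. The indirect effect is then estimated through (1).

**Lemma 10.** *Suppose (A1)–(A6) hold and $E(Y^2)<\infty$. Suppose also either that $b>cs$ and $(p,q)$ lies outside the null sets of Lemma 3 and Theorem 4, or that the conditions of Theorem 5 hold. Then $\sqrt n(\hat\theta-\theta)$ converges to a centred normal law with variance*
$$\sum_{a,m}\frac{\pi(m)^2\,\mathrm{var}(Y\mid A=a,M=m)}{\mathrm{pr}(A=a,M=m)}+\nabla^{\mathrm T}\mathcal I^{-1}\nabla.$$
*Here $\mathcal I$ is the multinomial information for $\varphi$ per observation, and $\nabla=\partial(\pi\Gamma)/\partial\varphi$ with $\Gamma$ held fixed.*

*Proof.* Both uniqueness proofs allow zero probabilities in competing response laws. The true $\varphi$ is therefore an interior point that is identified within a compact set. The map $\varphi\mapsto(p,pQ)$ has injective derivative, by Lemma 3 or because (7) supplies a smooth left inverse. Standard multinomial theory (Birch, 1964) shows that $\hat\varphi$ is asymptotically linear with covariance $\mathcal I^{-1}$.

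Its influence function depends only on $(A,M)$. The influence functions of the cell means have conditional mean zero given $(A,M)$, so the two contributions are uncorrelated. The delta method completes the proof. ∎

## 7 Discussions

With independent responses, multiple mediators carry enough information to replace the functional forms used in heteroscedasticity-based mediation analysis. For categorical mediators with a common number of levels, logarithmically many exclusions per mediator are generically necessary and sufficient. We have not decided the range $K(d-1)<d^t\le c_dK(d-1)$, apart from the own-value case.

The results have several limitations. Assumption (A4) concerns the joint law of $M(0)$ and $M(1)$ and cannot be verified from the data, although under Theorem 4 the model imposes $D-1-N$ local equality restrictions on the mediator distributions. Assumption (A3) still excludes exposure-mediator interaction and modification of the outcome effects by $U$. The lower bound uses the freedom in $f$, and is not claimed for restricted outcome models. Theorem 9 does not show that any particular density, such as the normal, belongs to the generic set. Finally, the estimator needs observations in every cell, so applications with many mediators will require further modelling.
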